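\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amssymb}

\let\phi\varphi
\newcommand{\eps}{\varepsilon}
\newcommand{\reals}{{\mbox{\bf R}}}

\title{How Much Privacy Does a Pro-rata Game Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $n$ players make sealed deposits in a concave pro-rata game, their total
equilibrium profit is $O(1/n)$. We determine when profit still vanishes if the
running total is disclosed along the way. Players move in $T$ rounds, whose sizes,
counted from the last round, are $m_1,\dots,m_T$. We consider pure subgame perfect
equilibria, and payouts whose average is continuous, strictly decreasing, and
analytic with nonzero slope at the break-even point. Along a sequence of schedules,
profit vanishes in all equilibria, for every such payout, if and only if
$\sum_j m_j/\prod_{l<j}(1+m_l)\to\infty$. It vanishes in some equilibrium, for
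every such payout, if and only if $n-T\to\infty$. Among concave payouts the second
criterion is unchanged, and the first is exact if any fixed number of observing
players may be added at the end. For a batched exchange whose break-even trade lies
just past a drop in liquidity, we obtain thresholds that are sharp up to additive
constants. It takes $\log_2\log_2 n$ suitably placed disclosures, or $\log_2 n$
observing players after a sealed round, to support a profit that does not vanish.
\end{abstract}

\section*{Introduction}
A batched exchange pools the orders in a block, executes them as one trade, and
divides the proceeds in proportion to the orders. Johnson, Diamandis, Evans,
de Valence, and Angeris~\cite{JDE} modeled this mechanism as a concave pro-rata game
and showed that its price of anarchy is $\Omega(n)$. When the players are
arbitrageurs, this is a useful guarantee: together they keep only $O(1/n)$ of the
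available profit.

That analysis assumes that cryptography hides every order until the batch closes. A
protocol might instead publish the running total from time to time, or a few
participants might be able to read it. The payoffs would still be independent of the
ordering, but the strategies would not. It is natural to ask how much of the batch
must be hidden for the guarantee to survive.

The same game is known in economics as a hierarchical Stackelberg oligopoly, or a
sequential contest, and the results there suggest that disclosure only strengthens
competition. For special demand curves, long chains of firms approach the competitive
outcome~\cite{BM,AE}. Robson~\cite{Rob} proved a competitive limit in a different
regime, where the efficient scale of a firm shrinks. The closest work is that of
Hinnosaar~\cite{Hin24}, who solves the game for any disclosure schedule by inverting
the best responses (see also~\cite{KK} for sequential lottery contests). He finds
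that disclosure raises the total and that the order of the rounds does not affect it.
These results assume that all of the iterated inverse best responses are well
behaved, as they are for linear demand and Tullock contests. The competitive limit
in~\cite{Hin21} similarly assumes that first order conditions suffice, and it holds
the number of rounds fixed.

We make no assumption on best responses, and we classify the schedules that guarantee
a competitive limit. Our only smoothness assumption is analyticity at the break-even
point. The answer depends strongly on the order of the rounds. A large sealed round
at the end always suffices, while a sealed round of almost all $n$ players can be
undone by about $\log_2 n$ players who follow it in public. The reason is that a
profitable outcome must pay each player what she could get by overfilling the pool,
and this amount shrinks geometrically with the number of rounds that follow her. Our
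first criterion is the sum of these amounts.

\paragraph{This paper.} In~\S\ref{sec:game} we define the game, state the
classification, and prove the parts that do not concern concavity.
In~\S\ref{sec:dex} we study exchanges with concentrated liquidity, which completes
the proof and gives the two thresholds. Appendix~\ref{app:rough} removes analyticity
from the lower bound on the number of disclosures. Appendix~\ref{app:concave} shows
that the added players in the concave form of the first criterion cannot be omitted.

\section{The pro-rata game with disclosure}\label{sec:game}
As in~\cite{JDE}, player $i=1,\dots,n$ chooses a deposit $x_i\ge0$ and receives
\[
U_i(x)=\frac{x_i}{t}f(t)=x_i\,p(t),\qquad t=x_1+\dots+x_n,
\]
where $f(t)=tp(t)$. We call $P=p(t)$ the \emph{return} and $\Pi=f(t)$ the
\emph{profit}. Throughout, $p:\reals_+\to\reals$ is continuous and strictly
decreasing, with $p(w)=0$ for some $w>0$. We call $f$ \emph{regular} if, on some
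interval with right endpoint $w$, the function $p$ agrees with a function that is
real analytic at $w$ and has negative derivative there. Derivatives at $w$ are taken
from the left. For example, a strictly concave, piecewise analytic $f$ with
$f(0)=f(w)=0$ and finite $f'(0)$ is regular. We assume concavity only where we say so.

\paragraph{Schedules.} A \emph{schedule} divides the players into $T$ rounds, which
we number \emph{backwards}: round $T$ is played first and round $1$ last. Round $j$
has $m_j\ge1$ players, who move simultaneously, and the running total is disclosed
after each round. The schedule is fixed and known, and each player moves once. We
define
\begin{equation}\label{eq:index}
M_j=\prod_{l=1}^j(1+m_l),\qquad N=\sum_{j=1}^T\frac{m_j}{M_{j-1}},
\end{equation}
with $M_0=1$. Note that $N\le n<M_T$. The sealed game has $N=n$, and the fully public
game has $N<2$. To \emph{append $k$ observers} is to add $k$ rounds of one player
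each at the end of play. This changes $N$ to
\begin{equation}\label{eq:append}
2(1-2^{-k})+2^{-k}N.
\end{equation}

\paragraph{Definitions.} A strategy maps the totals disclosed so far to a deposit. An
\emph{equilibrium} is a profile of such strategies in which every player's deposit is
optimal after every history of totals. Equilibria are thus pure and subgame perfect.
They need not be symmetric, and they may depend on the whole history.

\paragraph{Main result.} \emph{Every schedule has an equilibrium. For any sequence of
schedules, the following are equivalent.}
\begin{enumerate}
\item[(i)] $N\to\infty$.
\item[(ii)] \emph{For every regular $f$, the supremum of $\Pi$ over equilibria tends
to zero.}
\item[(iii)] \emph{For every regular concave $f$ and every fixed $k\ge0$, this
supremum tends to zero when $k$ observers are appended.}
\end{enumerate}
\emph{The following are also equivalent.}
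\begin{enumerate}
\item[(i$'$)] $n-T\to\infty$.
\item[(ii$'$)] \emph{For every regular $f$, the infimum of $\Pi$ over equilibria
tends to zero.}
\item[(iii$'$)] \emph{For every regular concave $f$, this infimum tends to zero.}
\end{enumerate}

\paragraph{Finite schedules.} We will prove four stronger statements. None of their
constants depend on the schedule.
\begin{enumerate}
\item[(A)] \emph{For every regular $f$ there is an $N_0$ such that, if $N>N_0$, all
equilibria lead to the same deposits, and}
\begin{equation}\label{eq:profit}
\Pi=\frac{w|f'(w)|}{M_T}\left(1+O(M_T^{-1/3})\right).
\end{equation}
\item[(B)] \emph{For every regular $f$ there is a $D_0$ such that, if $n-T\ge D_0$,
some equilibrium satisfies~\eqref{eq:profit}.}
\item[(C)] \emph{For every $K\ge1$ and $\eps>0$ there is a regular $f$ such that every
schedule with $N\le K$ has an equilibrium with $\Pi\ge(1-\eps)\sup f$.}
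\item[(D)] \emph{For every $K\ge1$ there are a regular concave $f$ and constants
$\delta,k_0>0$ with two properties. If $n-T\le K$, every equilibrium has
$\Pi\ge\delta$. If at least $\log_2N+k_0$ observers are appended to any schedule,
some equilibrium has $\Pi\ge\delta$.}
\end{enumerate}
Statement (A) and~\eqref{eq:append} show that (i) implies (ii) and (iii). Statement
(B) shows that (i$'$) implies (ii$'$), which implies (iii$'$). The converses follow by
applying (C) or (D) to a subsequence on which $N$, or $n-T$, is bounded.

\subsection{Existence of equilibria}\label{sec:exist}
When the running total is $t$, we call $r=w-t$ the \emph{room}, and we write
$\phi(r)=p(w-r)$. A \emph{$j$-equilibrium from $r$} is an equilibrium of rounds
$j,\dots,1$, started with room $r\in(0,w]$. Its return is at most $\phi(r)$. By
convention, the $0$-equilibrium from $r$ has return $\phi(r)$. We will often use the
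fact that an equilibrium continues as an equilibrium after any deviation.

\paragraph{Positivity.} \emph{In a $j$-equilibrium, the return, all deposits, and all
rooms on the path of play are positive.}

We use induction on $j$. Let $s$ be the room left by round $j$. If $s\le0$, some
player in this round has a positive deposit. If $s<0$, her payoff is negative and she
prefers to deposit nothing. If $s=0$, her payoff is at most zero, while halving her
deposit earns a positive amount by the induction hypothesis. So $s>0$. Finally, a
player who deposits nothing would gain by depositing $s/2$.

\paragraph{Profit and return.} Let $q^\star$ be the smallest maximizer of $f$. A
player in the last round earns $f(t)-zp(t)$, where $z\ge0$ is the sum of all other
deposits. If $t<q^\star$, she gains by raising the total to $q^\star$. Every
equilibrium therefore has $t\ge q^\star$. Since $\sup f\le q^\star p(0)$, we get
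\begin{equation}\label{eq:return}
\frac{P}{p(0)}\sup f\le\Pi\le wP.
\end{equation}

\paragraph{One round.} Call $\psi:[0,w]\to\reals_+$ a \emph{return function for $j$
rounds} if it is nondecreasing and right continuous, $\psi(0)=0$, and $\psi(r)$ is the
return of some $j$-equilibrium from $r$ for each $r>0$. Given such a $\psi$, an
integer $m\ge1$, and $0\le b<r\le w$, consider the problem
\begin{equation}\label{eq:round}
\begin{aligned}
&\text{maximize} && (r-s)^m\psi(s)\\
&\text{subject to} && b\le s\le r,
\end{aligned}
\end{equation}
with variable $s$. This extends the problem that~\cite{JDE} use for the sealed game.
It is also the symmetric restriction of the Cournot potential in~\cite{MS}. The
objective is upper semicontinuous, so there is a largest solution $s(r)$. The optimal
value is positive.

\emph{The function $r\mapsto\psi(s(r))$ is nondecreasing and right continuous. If $m$
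players each deposit $x=(r-s(r))/m$, and play continues according to $\psi$, then no
player gains by leaving another room $s'\ge b$.}

To see this, write $s=s(r)$. If $r'>r$ and $b\le s'<s$, then
\[
\left(\frac{r'-s}{r'-s'}\right)^m>\left(\frac{r-s}{r-s'}\right)^m
\ge\frac{\psi(s')}{\psi(s)},
\]
so $s'$ is not a solution at $r'$. Thus $s(r)$ is nondecreasing. As $r'\downarrow r$,
the points $s(r')$ decrease to a limit that is at least $s$. This limit is a solution
at $r$, by the right continuity of $\psi$, so it equals $s$. This proves the first
claim. For the second, a player who leaves room $s'$ deposits $x+s-s'$, and
Bernoulli's inequality gives
\[
(x+s-s')\psi(s')=x\left(1+m\frac{s-s'}{r-s}\right)\psi(s')
\le x\left(\frac{r-s'}{r-s}\right)^m\psi(s')\le x\psi(s).
\]

\paragraph{Existence.} Let players deposit nothing when the room is not positive,
which is an equilibrium of the remaining game. Leaving such a room earns at most zero.
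Problem~\eqref{eq:round}, with $b=0$ and $m=m_j$, therefore turns a return function
for $j-1$ rounds into one for $j$ rounds. (Right continuity at zero holds because
returns are at most $\phi(r)$.) Starting from $\phi$, we obtain a return function for
every $j$, and in particular an equilibrium.

\subsection{Low equilibria}\label{sec:low}
From here on $f$ is regular. Scaling $f$ does not change the equilibria, so we take
$p'(w)=-1$, or, equivalently, $|f'(w)|=w$. For small $P\ge0$, the inverse of $\phi$ is
a power series
\[
R(P)=\sum_{i\ge1}a_iP^i,\qquad a_1=1,\qquad |a_i|\le A^{i-1},
\]
for some $A>0$. Set $R_0=R$ and
\begin{equation}\label{eq:recursion}
R_j(P)=R_{j-1}(P)+m_jPR_{j-1}'(P)=\sum_{i\ge1}a_iP^i\prod_{l=1}^j(1+im_l).
\end{equation}
This is the inverted best response recursion of~\cite{Hin24}, written in terms of the
return. We will show that it describes every equilibrium whose return lies below a
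cutoff, and that one cutoff works for all schedules.

\paragraph{Uniform estimates.} For integers $i,m\ge1$, we have
\[
\frac{1+im}{1+m}\le\left(1+\frac{m}{1+m}\right)^{i-1}\le(1+m)^{2(i-1)/3}.
\]
The first inequality is Bernoulli's, and the second follows from $3/2\le2^{2/3}$ and
$2\le3^{2/3}$. Differentiating~\eqref{eq:recursion} then gives
\begin{equation}\label{eq:series}
|R_j'(P)-M_j|+|PR_j''(P)|\le M_j\sum_{i\ge2}i^2\left(AM_j^{2/3}P\right)^{i-1}.
\end{equation}
For $\theta>0$, define the nested intervals $I_j=[0,\min\{\theta,4w/M_j\}]$. On $I_j$
we have $M_j^{2/3}P\le(4w)^{2/3}\theta^{1/3}$. We may therefore fix $\theta$,
depending only on upper bounds for $A$ and $w$, so that
\begin{equation}\label{eq:bounds}
M_j/2\le R_j'(P)\le 3M_j/2,\qquad |PR_j''(P)|\le M_j/2,\qquad P\in I_j,
\end{equation}
for every schedule and every $j$.

Next, fix any \emph{cutoff} $0<P_0\le\min\{\theta,w/2\}$ such that $\phi(R(P))=P$ on
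$[0,P_0]$, and let $\rho=R(P_0)$. We call a $j$-equilibrium \emph{low} if its return
is less than $P_0$, and \emph{high} otherwise.

\paragraph{Structure of low equilibria.} \emph{A low $j$-equilibrium from $r$, with
return $P$, satisfies}
\begin{equation}\label{eq:low}
r=R_j(P),\qquad M_jP\le2r.
\end{equation}
\emph{If $j\ge1$, each player in round $j$ deposits $PR_{j-1}'(P)$.}

For $j=0$ this follows from the choice of $P_0$ and~\eqref{eq:bounds}. For $j\ge1$,
let $s$ be the room left by round $j$. By induction, $s=R_{j-1}(P)$, and $P$ is in the
interior of $I_{j-1}$. Player $i$ of this round has $x_i>0$, so she can leave the room
$R_{j-1}(P')$ for any $P'<P_0$ close to $P$. If the continuation is high, its return
exceeds $P'$. If it is low, its return equals $P'$, by induction and because $R_{j-1}$
is strictly increasing on $I_{j-1}$. In both cases she earns at least
\[
(x_i+s-R_{j-1}(P'))P'.
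\]
This expression equals her equilibrium payoff at $P'=P$, so it has a local maximum
there. Hence $x_i=PR_{j-1}'(P)$. Summing over the round gives $r=R_j(P)$,
and~\eqref{eq:bounds} for $j-1$ gives $r\ge(1+m_j)M_{j-1}P/2$, as required.

\paragraph{Equilibrium payoff.} By~\eqref{eq:low}, a low return lies in $I_j$. It is
therefore determined by $r$, as are all deposits on the path of play. For the whole
game, \eqref{eq:series} and $P\le2w/M_T$ give
\[
w=R_T(P)=M_TP\left(1+O(M_T^{-1/3})\right).
\]
Since $\Pi=(w-R(P))P$, every low equilibrium satisfies~\eqref{eq:profit}. We also see
from~\eqref{eq:bounds} that \emph{every} $j$-equilibrium from $r$, low or high, has
\begin{equation}\label{eq:floor}
P\ge\min\left\{P_0,\frac{2r}{3M_j}\right\}\ge\frac{P_0r}{wM_j}.
\end{equation}

\paragraph{Uniqueness.} Suppose that the game has a high equilibrium. Every room on
its path is at least $\rho$. A player in round $j$ can then leave room $\rho/2$ by
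depositing at least $\rho/2$. By~\eqref{eq:floor}, her equilibrium payoff is at least
$P_0\rho^2/(4wM_{j-1})$. Summing over all players gives
\[
\sup f\ge\Pi\ge\frac{P_0\rho^2}{4w}N.
\]
All equilibria are thus low once $N>N_0=4w\sup f/(P_0\rho^2)$. This proves (A).

\paragraph{Existence of low equilibria.} \emph{There is a low $j$-equilibrium from
every $r\in(0,w]$ with}
\[
r<\rho_j=\rho\prod_{l=1}^j\left(1+\frac{m_l-1}{4}\right).
\]
Since $\rho_T\ge\rho(1+(n-T)/4)$, this proves (B), with $D_0=4w/\rho$.

The claim is clear for $j=0$. For $j\ge1$, we first find $P\in I_j$ with $0<P<P_0$
and $R_j(P)=r$. If $4w/M_j\le P_0$, it exists because $R_j(4w/M_j)\ge2w$. Otherwise
$P_0\in I_j$, and~\eqref{eq:bounds} gives $R_l(P_0)\ge(1+m_l/3)R_{l-1}(P_0)$ for
$l\le j$. Then $R_j(P_0)\ge\rho_j>r$, so $P$ exists in this case too.

Let $s=R_{j-1}(P)$, $x=PR_{j-1}'(P)$, and $y=s+x$. By~\eqref{eq:bounds}, we have
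$x\ge y/4$. Since $r=y+(m_j-1)x$, it follows that $y<\rho_{j-1}$. Let every player in
round $j$ deposit $x$. Continue with a low equilibrium from each positive room below
$\rho_{j-1}$, and with any equilibrium from other rooms. A deviating player leaves
room at most $y$. If this room is positive, she earns
\[
(y-R_{j-1}(P'))P'
\]
for some $P'\in I_{j-1}$. This function of $P'$ is concave on $I_{j-1}$,
by~\eqref{eq:bounds}, and its derivative vanishes at $P$. So no deviation is
profitable.

\subsection{High equilibria}\label{sec:high}
The proof of (A) shows that a high equilibrium must pay round $j$ at least a constant
times $m_j/M_{j-1}$. We now show that payments of this order are also enough.

\paragraph{Sustaining a high return.} \emph{Let $Q\ge P_0$, and suppose that no
$j$-equilibrium with $j\ge1$ has a return in $[P_0,Q)$. Let $1\le k\le T$, and suppose
that every $k$-equilibrium from a room in $[w/2,w]$ is high. If}
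\begin{equation}\label{eq:sustain}
\sum_{j=k+1}^T\frac{m_j}{M_{j-1}}\le\frac{Q^2}{wp(0)},
\end{equation}
\emph{then the game has an equilibrium with return at least $Q$.} (The first
hypothesis is vacuous when $Q=P_0$.)

For $j\ge k$, define
\[
d_j=\frac w2+\frac{w^2p(0)}{2Q^2}\sum_{l=k+1}^j\frac{m_l}{M_{l-1}},
\]
so that $d_T\le w$. We construct return functions $\psi_j$ for $j$ rounds with
$\psi_j(d_j)\ge Q$. The claim then follows from $\psi_T(w)\ge Q$. For $j=k$, the
function from~\S\ref{sec:exist} has this property.

Given $\psi=\psi_{j-1}$, let $b\le d_{j-1}$ be the smallest room with $\psi(b)\ge Q$.
For $r<d_j$, let round $j$ play as in~\eqref{eq:round} with lower limit $0$, which we
know to be an equilibrium. For $r\ge d_j$, use the lower limit $b$ instead. In this
case the solution $s$ satisfies
\[
\psi(s)\ge Q,\qquad (r-s)^{m_j}p(0)\ge(r-b)^{m_j}Q.
\]
Since $Q\le p(0)$, we get $r-s\ge(r-b)Q/p(0)$. Each player therefore earns at least
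\[
\frac{(d_j-d_{j-1})Q^2}{m_jp(0)}=\frac{w^2}{2M_{j-1}}.
\]
Deviations to rooms $s'\ge b$ are not profitable, by~\S\ref{sec:exist}. A deviation to
$s'\in(0,b)$ has a return below $Q$, so its continuation is low. By~\eqref{eq:low}, it
earns at most $2s'(w-s')/M_{j-1}\le w^2/(2M_{j-1})$. We thus have a $j$-equilibrium
from every $r$.

Raising the lower limit in~\eqref{eq:round} cannot decrease the largest solution. The
resulting return $\psi_j$ is therefore nondecreasing and right continuous, including
at $d_j$, and $\psi_j(d_j)\ge Q$. This completes the induction.

\paragraph{Nearly optimal profit.} To prove (C), let $w=1$, $\rho=1/(2+2K)$, and
$Q\ge2K$. Define $f$ by
\[
\phi(r)=\begin{cases}
r & r\le\rho,\\[2pt]
\left(\frac1\rho-\left(\frac1\rho-\frac1Q\right)
\left(\frac{r^2}{\rho^2}-1\right)\right)^{-1} & \rho\le r\le\sqrt2\rho,\\[4pt]
Q+r-\sqrt2\rho & \sqrt2\rho\le r\le1.
\end{cases}
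\]
This $f$ is regular, with $R_j(P)=M_jP$ and $p(0)\le Q+1$, and we may take $P_0=\rho$.

Any player in the last round chooses the final room $s$ to maximize $(y-s)\phi(s)$,
for some $y>s$, with optimal value $v>0$. We cannot have $s=\rho$, since the
derivative of $\phi$ jumps up there, from $1$ to $2(1-\rho/Q)$. Nor can we have
$\rho<s<\sqrt2\rho$. If we did, the strictly concave function
$s'\mapsto v/\phi(s')-(y-s')$ would have a local minimum at $s$. So no equilibrium
with at least one round has a return in $[P_0,Q)$.

If $N\le K$, then $m_1\le K$, and a low $1$-equilibrium requires $r<M_1\rho\le1/2$.
Condition~\eqref{eq:sustain} holds with $k=1$, because $K\le Q^2/(Q+1)$. Some
equilibrium thus has return at least $Q$, and~\eqref{eq:return} gives
$\Pi\ge\frac{Q}{Q+1}\sup f$. Taking $Q$ large proves (C).

\section{Batched decentralized exchanges}\label{sec:dex}
The payout used for (C) has a cliff and is far from concave. In this section we show
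that a few public rounds create a similar cliff from an ordinary concave payout.

\paragraph{Concentrated liquidity.} Suppose that the batch trades with a market maker
that pays $g(t)$ for an input $t$. We assume that $g$ is strictly concave, with
$g(0)=0$, and that $h(t)=g(t)/t$ has a finite limit at zero. We say that
\emph{liquidity drops} at $t_0>0$ if $g$ agrees, just to the left and right of $t_0$,
with functions $g_-$ and $g_+$ that are analytic at $t_0$ and satisfy
\[
g_-'(t_0)=g_+'(t_0),\qquad g_-''(t_0)>g_+''(t_0).
\]
In a Uniswap v3 pool~\cite{Uni}, ignoring rounding and fees, we have
$g''=-2(g')^{3/2}/L$ in a price range with liquidity $L$. The condition thus holds at
any tick where $L$ falls to a smaller positive value.

\subsection{Arbitrage}\label{sec:arb}
Arbitrageurs who face an external price $c$ play the concave pro-rata game with
$f(t)=g(t)-ct$~\cite{JDE}. Suppose that liquidity drops at $t_0$, and let
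\[
c=h(t_0)-\eta,
\]
with $\eta>0$ small. The break-even total $w$ then lies just past $t_0$.

\paragraph{Persistent profit.} \emph{There are $C,\eta_0>0$, depending only on $g$ and
$t_0$, such that the following holds for $0<\eta<\eta_0$. Suppose that, for some
$1\le k\le T$,}
\begin{equation}\label{eq:tick}
\prod_{j=1}^km_j\le\frac{1}{C\eta\log(1/\eta)},\qquad
\sum_{j=k+1}^T\frac{m_j}{M_{j-1}}\le\frac{\eta^2}{C}.
\end{equation}
\emph{Then some equilibrium has a total of at most $t_0$ and a profit of at least
$\eta t_0$. If~\eqref{eq:tick} holds with $k=T$, every equilibrium does.}

This implies (D). Choose $\eta$ so small that the first bound in~\eqref{eq:tick} is at
least $2^K$. Since $\prod_jm_j\le2^{n-T}$, every schedule with $n-T\le K$
satisfies~\eqref{eq:tick} with $k=T$. If instead we append $k$ observers to a
schedule, the product is $1$ and the sum is $2^{-k}N$.

The proof has three steps. We show that the last two rounds rule out a small interval
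of returns just below the cutoff. We then show that every further round widens this
interval. Finally, we deduce that low equilibria can start only from small rooms. All
constants below are independent of $\eta$ and of the schedule.

\paragraph{Setup.} Strict concavity gives $h'(t_0)<0$. The functions $g_\pm(t)/t$
therefore have analytic local inverses $\tau_\pm$. At $h(t_0)$ these have the same
value and first derivative, and $\tau_-''>\tau_+''$. We have $w=\tau_+(c)$, so $f$ is
regular. After dividing $f$ by $\lambda=|h'(w)|$, as in~\S\ref{sec:low}, we get
\[
R(P)=w-\tau_+(c+\lambda P).
\]
As $\eta\downarrow0$, the quantities $w$, $\lambda$, and $p(0)$ have positive finite
limits. Cauchy's estimates give one constant $A$, and so one $\theta$, for all small
$\eta$. We take the cutoff $P_0=\eta/\lambda$, with $\eta$ small enough that
$2P_0\le\min\{\theta,w\}$. An equilibrium is then high exactly when its total is at
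most $t_0$. Its total is also at least $q^\star$, so concavity gives
$\Pi\ge f(t_0)$. In the original units, $f(t_0)=\eta t_0$.

Let $S$ be the true inverse of $\phi$ on $[0,2P_0]$. It equals $R$ up to $P_0$, and
$w-\tau_-(c+\lambda P)$ beyond. It is continuously differentiable, and
$S''\le R''-\kappa$ on $(P_0,2P_0]$ for a constant $\kappa>0$. The function
$S_1(P)=S(P)+m_1PS'(P)$ is continuous, with derivative $M_1(1+O(\eta))$ away from
$P_0$, so it is strictly increasing. Since $m_1\ge M_1/2$, we also have
\begin{equation}\label{eq:drop}
S_1(P_0+z)\le R_1(P_0+z)-\kappa M_1P_0z/2,\qquad 0\le z\le P_0.
\end{equation}
The first order conditions of the last round show that a $1$-equilibrium with return
$P<2P_0$ starts from room $S_1(P)$. For $P'\le2P_0$, every $1$-equilibrium from
$S_1(P')$ therefore has return at least $P'$.

\paragraph{Opening a gap.} Let $\gamma=\kappa P_0/32$, which is at most $1/3$ for
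small $\eta$. \emph{Every low $2$-equilibrium has return less than $(1-\gamma)P_0$.}

Suppose that its return satisfies $P\ge P_0-z$, where $z=\gamma P_0$. Let $P'=P_0+z$.
Then $P'\le2P$ and $M_1P\le2w$, so $P'\in I_1$. Define
\[
y=R_1(P)+PR_1'(P),\qquad F(\xi)=(y-R_1(\xi))\xi.
\]
A player in round $2$ earns $F(P)$. We have $F'(P)=0$, and $|F''|\le4M_1$ on $I_1$
by~\eqref{eq:bounds}. Using~\eqref{eq:drop} and $P'-P\le2z$, we find
\[
(y-S_1(P'))P'\ge F(P')+\frac{\kappa M_1P_0^2z}{2}
\ge F(P)-8M_1z^2+16M_1z^2>F(P).
\]
In particular, $y-S_1(P')$ is a positive deposit. It leaves room $S_1(P')$ and earns
more than $F(P)$, which is a contradiction.

\paragraph{Widening the gap.} Let $\pi_j$ be the supremum of the returns of all low
$j$-equilibria, and let $u_j=\pi_j/P_0$. Low equilibria exist from small rooms, so
$\pi_j>0$. We have $\pi_j\in I_j$ by~\eqref{eq:low}. We also have
$\pi_j\le\pi_{j-1}$, since a low equilibrium has a low continuation with the same
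return. The number $b_j=R_j(\pi_j)$ is the supremum of the rooms from which a low
$j$-equilibrium exists.

Consider a low $j$-equilibrium with return $P$, and let $s=R_{j-1}(P)$ and
$x=PR_{j-1}'(P)$. We claim that
\begin{equation}\label{eq:key}
(s+x-b_{j-1})P_0\le xP.
\end{equation}
This is trivial if $s+x\le b_{j-1}$. Otherwise, a player in round $j$ can leave a room
just above $b_{j-1}$, from which every continuation is high. This
gives~\eqref{eq:key}.

By~\eqref{eq:bounds}, the function $R_{j-1}'(P)/P$ is nonincreasing for positive
$P\in I_{j-1}$. Letting $P$ tend to $\pi_j$ in~\eqref{eq:key}, we obtain
\[
(1-u_j)\pi_jR_{j-1}'(\pi_j)\le R_{j-1}(\pi_{j-1})-R_{j-1}(\pi_j)
\le R_{j-1}'(\pi_j)\frac{\pi_{j-1}^2-\pi_j^2}{2\pi_j}.
\]
This simplifies to
\begin{equation}\label{eq:widen}
u_j^2(3-2u_j)\le u_{j-1}^2,
\end{equation}
which does not involve the sizes of the rounds. It follows that
\[
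1-u_{j-1}\le1-u_{j-1}^2\le(1-u_j)^2(1+2u_j)\le3(1-u_j)^2.
\]
In other words, $3(1-u_j)$ is at least the square root of $3(1-u_{j-1})$. Let
\[
J=2+\lceil\log_2\log_2(1/\gamma)\rceil.
\]
If $J\le T$, then $1-u_2\ge\gamma$ gives $3(1-u_J)\ge1/2$, or $u_J\le5/6$.
Applying~\eqref{eq:widen} again, we get
\begin{equation}\label{eq:decay}
u_{J+i}\le\frac56\left(\frac34\right)^{i/2},\qquad 0\le i\le T-J.
\end{equation}

\paragraph{Bounding the room.} For $j\le J$, the estimates~\eqref{eq:bounds},
$1+m_l\le2m_l$, and $2^J\le8\log_2(1/\gamma)$ give
\[
b_j\le\frac32M_jP_0\le12P_0\log_2(1/\gamma)\prod_{l=1}^jm_l.
\]
For $j>J$, inequality~\eqref{eq:key} gives $(s+x)(1-u_j)\le b_{j-1}$. The starting
room is $s+m_jx\le m_j(s+x)$, so
\[
b_j\le\frac{m_jb_{j-1}}{1-u_j}.
\]
By~\eqref{eq:decay}, the product of the factors $(1-u_j)^{-1}$ over $j>J$ is at most an
absolute constant. Since $P_0$ and $\gamma$ are both of order $\eta$, there is a
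constant $C'$ with
\[
b_j\le C'\eta\log(1/\eta)\prod_{l=1}^jm_l,\qquad j=1,\dots,T.
\]
For $C$ large enough, the first condition in~\eqref{eq:tick} thus gives $b_k<w/2$.
Every $k$-equilibrium from a room in $[w/2,w]$ is then high, which settles the case
$k=T$. Again for $C$ large enough, the second condition implies~\eqref{eq:sustain}
with $Q=P_0$, so a high equilibrium exists. This completes the proof of (D), and of
the main result.

\subsection{Privacy thresholds}
Fix an exchange as in~\S\ref{sec:arb}, with $\eta<\eta_0$ and
$C\eta\log(1/\eta)\le1$. In the two statements below, $n$ is large and $B$ is a
constant that depends on $g$, $t_0$, and $\eta$.

\paragraph{Number of observers.} \emph{Suppose that $n-k$ sealed players are followed
by $k$ observers. If $k\le\log_2n-B$, the equilibrium outcome is unique and
satisfies~\eqref{eq:profit}. If $k\ge\log_2n+B$, some equilibrium has
$\Pi\ge\eta t_0$.}

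Both $N\ge(n-k)2^{-k}$ and the sum in~\eqref{eq:tick}, which equals $(n-k)2^{-k}$, are
read off from~\eqref{eq:index}. The first claim then follows from (A), and the second
from~\S\ref{sec:arb}.

\paragraph{Number of disclosures.} \emph{For every schedule with
$T\le\log_2\log_2n-B$, the equilibrium outcome is unique and
satisfies~\eqref{eq:profit}. Some schedule with $T\le\log_2\log_2n+B$ has an
equilibrium with $\Pi\ge\eta t_0$.}

If $N\le N_0$, then $m_j\le N_0M_{j-1}$, so $M_j\le(1+N_0)M_{j-1}^2$. This gives
$n<M_T\le(1+N_0)^{2^T}$, and the first claim follows from (A). For the second, end the
game with $k$ observers and take $m_{k+i}=2^{2^i+i}$ for $i\ge1$. Stop when there are
$n$ players, shrinking the round played first if necessary. Then
$T\le k+\lceil\log_2\log_2n\rceil$, and
\[
\sum_{j>k}\frac{m_j}{M_{j-1}}\le2^{-k}\sum_{i\ge1}2^{2+i-i(i-1)/2}\le22\cdot2^{-k}.
\]
So~\eqref{eq:tick} holds for some $k$ that does not depend on $n$.

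\paragraph{Discussion.} Formula~\eqref{eq:profit} is symmetric in the rounds, as
in~\cite{Hin24}, but the condition that guarantees it is not. In the second example,
and in the first with $k=O(\log n)$, moving the largest round to the end removes every
high equilibrium for large $n$. More generally, $N\ge m_1$. For a given regular payout,
a final sealed round with more than $N_0$ players forces~\eqref{eq:profit}, however
the earlier players are divided into rounds.

\section{Conclusion}
We classified the disclosure schedules under which competition removes the profit from
every regular pro-rata game. It does so in all pure equilibria exactly when
$N\to\infty$, and in some pure equilibrium exactly when $n-T\to\infty$. Persistent
profit arises already for concave exchanges with concentrated liquidity, where about
$\log_2\log_2n$ disclosures can suffice. We have not determined the exact form of the
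first criterion for concave payouts when no observers may be appended. Mixed
equilibria, and players who may deposit in several rounds, are also left open.

\appendix
\section{Relaxing analyticity}\label{app:rough}
Here we replace regularity with the assumption that $\alpha r\le\phi(r)\le\beta r$ on
$[0,w]$, for some $\alpha,\beta>0$. This holds for every concave $f$ that meets the
standing assumptions of~\S\ref{sec:game}, since $\phi(r)/r$ then has a positive finite
limit at zero. \emph{Every equilibrium of every schedule satisfies}
\[
\Pi\le\frac{\alpha w^2}{16n}\left(\frac{16\beta}{\alpha}\right)^{2^T}.
\]
For $T=1$ this recovers the $O(1/n)$ bound of~\cite{JDE}. It also gives
$\Pi=O(n^{-1/2})$ whenever $T\le\log_2\log_2n-B$, for a constant $B$ that depends on
$\beta/\alpha$.

\paragraph{Proof.} Let $\ell_j=\alpha/\prod_{l\le j}(4m_l)$. We first show that a
$j$-equilibrium from $r$ has return $P\ge\ell_jr$. This holds for $j=0$. Suppose that
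round $j$ leaves room $s$. Player $i$ of this round could instead deposit $(s+x_i)/2$,
leaving the same amount as room. By induction,
\begin{equation}\label{eq:half}
x_iP\ge\ell_{j-1}(s+x_i)^2/4.
\end{equation}
For the largest deposit in the round, $s+x_i\ge r/m_j$. Since also $s+x_i\ge x_i>0$, we
get $P\ge\ell_{j-1}r/(4m_j)$, as claimed.

Now fix an equilibrium of the whole game, and let $s_j$ be the room on its path when
$j$ rounds remain. Summing~\eqref{eq:half} over round $j$ gives
$s_jP\ge m_j\ell_{j-1}s_{j-1}^2/4$. The numbers $\sigma_j=\ell_js_j/(16P)$ therefore
satisfy $\sigma_j\ge\sigma_{j-1}^2$, with $\sigma_0\ge\alpha/(16\beta)$. Since $s_T=w$
and $\ell_T\le\alpha/n$, we obtain
\[
P=\frac{\ell_Tw}{16\sigma_T}\le\frac{\alpha w}{16n}
\left(\frac{16\beta}{\alpha}\right)^{2^T}.
\]
The result follows from $\Pi\le wP$.

\section{Concavity and observers}\label{app:concave}
The observers in statement (iii) cannot be omitted. \emph{There is a sequence of
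schedules with $N\le13$ along which the supremum of $\Pi$ over equilibria tends to zero
for every regular concave $f$.}

\paragraph{Proof.} Let $T=8k$, with $m_j=1$ for $j\le k$ and
$m_j=\lceil M_{j-1}/k\rceil$ for $j>k$. Then $N\le2+7k(1/k+2^{-k})\le13$. Normalize $f$
as in~\S\ref{sec:low}, let $k>w/P_0$, and suppose that there is a high equilibrium,
with return $P$ and rooms $s_0,\dots,s_T$ as above.

For $j>k$ we have $M_{j-1}\ge2^k>w/P_0$. By~\eqref{eq:floor}, a player in round $j$
earns at least $s_{j-1}^2/(6M_{j-1})$ by leaving room $s_{j-1}/2$. Summing over the
round gives $s_j\ge s_{j-1}+s_{j-1}^2/(6kP)$, so
\[
\frac1{s_{j-1}}-\frac1{s_j}\ge\frac1{6kP+w}.
\]
Concavity gives $(w-s_0)P=f(w-s_0)\le ws_0$. Adding the $7k$ inequalities above, we
find
\[
\frac{7k}{6kP+w}\le\frac1{s_0}-\frac1w\le\frac1P.
\]
Hence $kP\le w$, which contradicts $P\ge P_0$. All equilibria are therefore low for
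large $k$, and they satisfy~\eqref{eq:profit}.

\end{document}
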